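\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Solution sets as absolute retracts]
{Solution sets of set optimization problems as absolute retracts, without starshapedness or continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Han proved that the $l$-minimal and weak $l$-minimal solution sets of a set optimization problem are contractible if the feasible set is compact and starshaped and the objective mapping is cone-continuous, cone-compact-valued and strictly quasi cone-convexlike. We remove starshapedness, replace cone-continuity by cone-upper semicontinuity, and replace the convexlikeness assumption by a strictly weaker condition on common upper bounds. We also strengthen the conclusion: the solution sets are absolute retracts. Noncompact feasible sets and cone-bounded values are allowed. The proof combines nonlinear scalarization with a min-plus form of Dugundji's extension construction. We obtain corresponding results for $u$-minimal and $p$-minimal solutions and for vector optimization problems. For two continuous criteria on a compact set, the new condition is shown to be equivalent to connectedness together with strict efficiency of the weakly efficient solutions.
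\end{abstract}

\maketitle

\section{Introduction}

An optimization problem with a partially ordered objective usually has many solutions, and one would like to know whether they can be deformed continuously into one another. For vector optimization this question has a long history. Luc \cite{Luc} obtained contractibility for continuous strictly cone-quasiconvex objectives on compact convex sets. Benoist \cite{Benoist} and Huy and Yen \cite{HY} treated finitely many continuous semistrictly quasiconcave criteria on convex sets.

For set optimization problems, most of the known results concern connectedness. Han, Wang and Huang \cite{HWH} proved arcwise connectedness for the lower set less relation under strictly natural quasi cone-convexity. Connectedness for both the lower and the upper relation was derived under the same type of assumption in \cite{Jim}. Han \cite{Han2020} studied weak $p$-minimal solutions. More recent work uses the cone sequentially compact sets of Durea and Florea \cite{DF}; see \cite{Han2026} and the references there.

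The closest result to ours, and the strongest contractibility theorem for the lower relation that we know of, is due to Chen and Han \cite[Theorem 3.1]{CH}. It states that the $l$-minimal and weak $l$-minimal solution sets are contractible when the feasible set $K$ is compact and starshaped and the objective $F$ is $C$-continuous and strictly quasi $l$-$C$-convexlike, with nonempty $C$-compact values. Their homotopy moves a point $x$ along a segment in $K$ and minimizes the scalarizing function of Hern\'andez and Rodr\'{\i}guez-Mar\'{\i}n \cite{HR} with reference set $F(x)$. It therefore needs both the segments in $K$ and the continuity of $F$.

In this paper we show that the theorem needs neither. Let $K$ be any compact metric space, and let $F$ be $C$-upper semicontinuous with nonempty $C$-bounded values. Fix $e\in\inte C$, and suppose that for all $x_1\ne x_2$ there are $x_3\in K$ and $\delta>0$ with
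\[
(F(x_1)+C)\cap(F(x_2)+C)\subseteq F(x_3)+\delta e+C .
\]
We prove that the two solution sets coincide and form a compact absolute retract. In particular they are contractible and locally contractible, and they have the fixed point property. The displayed condition follows from the hypotheses of \cite{CH}, and it is much less restrictive: in the single-valued case those hypotheses force $F(K)+C$ to be convex (Remark \ref{hidden}), while ours allow the image of the solution set to be disconnected. Our main result, Theorem \ref{main}, also covers coercive problems and uniformly convexlike problems on complete metric spaces.

From \cite{CH} we take the idea of selecting solutions as unique minimizers of a scalarization. The representation of sets by families of scalar values is standard; see, for example, \cite{Jahn}. We also use the partitions of unity from Dugundji's extension theorem \cite{Dug}. That construction was carried over to abstract convexities by Horvath \cite{Hor}, and McLennan \cite{McL} applied it to a discontinuous lifting in a linear setting. For idempotent convexity see Briec and Horvath \cite{BH}. The difficulty here is that $F$ may be discontinuous on the solution set itself, so the values at nearby solutions can be far apart. We handle this by combining them with minima instead of averages, and by a one-sided stability property of solutions (Lemma \ref{stab}).

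Section 2 contains the definitions and two elementary lemmas. Section 3 proves the main theorem and gives examples. Sections 4 and 5 deal with $u$-minimal and $p$-minimal solutions. Section 6 specializes the results to vector optimization and proves a converse for two criteria.

\section{Preliminaries}

Let $Y\ne\{0\}$ be a real normed space, let $C\subseteq Y$ be a closed convex pointed cone, and fix $e\in\inte C$. Let $(K,d)$ be a nonempty metric space, for instance a subset of a normed space. Let $F:K\to2^Y$ have nonempty values, and put $F(K)=\bigcup_{x\in K}F(x)$.

A set $A\subseteq Y$ is \emph{$C$-proper} if $A+C\ne Y$, \emph{$C$-convex} if $A+C$ is convex, and \emph{$C$-bounded} if $A\subseteq-re+C$ for some $r>0$. It is \emph{$C$-compact} if each cover of $A$ by sets $U+C$ with $U$ open has a finite subcover. It is \emph{$C$-sequentially compact} if each sequence $(a_n)$ in $A$ has a subsequence such that $a_{n_k}-c_k\to a$ for some $c_k\in C$ and $a\in A$. Every $C$-compact set is $C$-sequentially compact \cite{DF}. Directly from the definition, translates, finite unions and combinations $tA+(1-t)B$, $t\in[0,1]$, of $C$-sequentially compact sets are $C$-sequentially compact. The corresponding notions for $-C$ are obtained by replacing $(C,e)$ with $(-C,-e)$.

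For nonempty $A,B\subseteq Y$ we use the set relations of \cite{CH}, written in the following form:
\begin{align*}
A\le^lB&\iff B\subseteq A+C, & A\ll^lB&\iff B\subseteq A+\inte C,\\
A\le^uB&\iff A\subseteq B-C, & A\ll^uB&\iff A\subseteq B-\inte C.
\end{align*}
Further, $A\le^pB$ means that $A=B$ or $A\subseteq b-C$ for some $b\in B$, and $A\ll^pB$ means that $A\subseteq b-\delta e-C$ for some $b\in B$ and $\delta>0$. We study the problem
\begin{center}
(SOP)\qquad $\min F(x)$\quad subject to\quad $x\in K$.
\end{center}

\begin{definition}
Let $s\in\{l,u,p\}$. A point $x\in K$ is \emph{$s$-minimal} if $F(y)\le^sF(x)$ implies $F(x)\le^sF(y)$ for all $y\in K$. It is \emph{weak $s$-minimal} if the same holds with $\ll^s$ in place of $\le^s$. The sets of such points are denoted by $E_s(F,K)$ and $W_s(F,K)$.
\end{definition}

\begin{definition}
The mapping $F$ is \emph{$C$-u.s.c.} at $x$ if, for each open $U\supseteq F(x)$, we have $F(y)\subseteq U+C$ for all $y$ near $x$. It is \emph{$C$-l.s.c.} at $x$ if, for each open $U$ meeting $F(x)$, we have $F(y)\cap(U-C)\ne\emptyset$ for all $y$ near $x$. It is \emph{$C$-continuous} if it has both properties at every point.
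\end{definition}

\begin{definition}
Let $s\in\{l,u\}$. We call $F$ \emph{$s$-coercive} if, for each $z\in Y$, the set $\{x\in K:F(x)\le^s\{z\}\}$ is contained in a compact subset of $K$.
\end{definition}

If $K$ is compact, then every $F$ is $s$-coercive.

\begin{definition}
A nonempty metric space $S$ is an \emph{absolute retract} if every continuous mapping from a closed subset of a metric space $M$ into $S$ has a continuous extension $M\to S$.
\end{definition}

\begin{remark}\label{AR}
By \cite{Dug}, this agrees with the usual definition. An absolute retract $S$ is contractible, as one sees by extending a mapping from $S\times\{0,1\}$ to $S\times[0,1]$. It is a retract of every metric space that contains it as a closed subset. It is also locally contractible, and it has the fixed point property if it is compact \cite{Bor}. A compact contractible set need not have either of these last two properties.
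\end{remark}

\begin{definition}[see \cite{CH}]
Let $s\in\{l,u,p\}$. The mapping $F$ is \emph{strictly quasi $s$-$C$-convexlike} if for all $x_1\ne x_2$ in $K$ there are $x_3\in K$ and $t\in[0,1]$ with $F(x_3)\ll^stF(x_1)+(1-t)F(x_2)$.
\end{definition}

Our assumptions involve no convex combinations.

\begin{definition}\label{level}
Put $D(x_1,x_2)=(F(x_1)+C)\cap(F(x_2)+C)$. We call $F$
\begin{itemize}
\item[(i)] \emph{strictly level $l$-$C$-convexlike} if for all $x_1\ne x_2$ in $K$ there are $x_3\in K$ and $\delta>0$ with
\begin{equation}\label{lev}
D(x_1,x_2)\subseteq F(x_3)+\delta e+C;
\end{equation}
\item[(ii)] \emph{uniformly level $l$-$C$-convexlike} if for each $\varepsilon>0$ there is $\delta>0$ such that, whenever $d(x_1,x_2)\ge\varepsilon$, \eqref{lev} holds for some $x_3\in K$;
\item[(iii)] \emph{weakly level $l$-$C$-convexlike} if for all $x_1\ne x_2$ in $K$ and each nonempty $C$-sequentially compact $B\subseteq D(x_1,x_2)$ there is $x_3\in K$ with $F(x_3)\ll^lB$.
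\end{itemize}
\end{definition}

Clearly (ii)$\Rightarrow$(i)$\Rightarrow$(iii), and none of these depends on the choice of $e$.

\begin{lemma}\label{seq}
Let $A\subseteq Y$ be nonempty and $C$-sequentially compact.
\begin{itemize}
\item[(i)] $A$ is $C$-bounded and $A+C$ is closed.
\item[(ii)] If $A\subseteq B+\inte C$, then $A\subseteq B+\delta e+C$ for some $\delta>0$.
\item[(iii)] If $A=F(x)$, $F$ is $C$-l.s.c. at $x$ and $\varepsilon>0$, then $F(x)\subseteq F(y)-\varepsilon e+C$ for all $y$ near $x$.
\end{itemize}
\end{lemma}

\begin{proof}
These facts are essentially known \cite{DF,Han2026}, and the proofs are short. Given a sequence $(a_n)$ in $A$, take $n_k$, $c_k$ and $a$ as in the definition. For each $\eta>0$,
\begin{equation}\label{sub}
a_{n_k}\in a-\eta e+C\quad\text{for all large }k.
\end{equation}

(i) Since $a-e\in-ne+C$ for large $n$, \eqref{sub} excludes a sequence with $a_n\notin-ne+C$ for all $n$. If $z_n\in a_n+C$ and $z_n\to z$, then $z_{n_k}-(a_{n_k}-c_k)\in C$, so $z\in a+C$.

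(ii) Otherwise choose $a_n\in A\setminus(B+n^{-1}e+C)$. We have $a\in B+2\eta e+C$ for some $\eta>0$. Then \eqref{sub} gives $a_{n_k}\in B+\eta e+C$ for large $k$, a contradiction.

(iii) Otherwise there are $y_n\to x$ and $a_n\in A\setminus(F(y_n)-\varepsilon e+C)$. Let $\eta=\varepsilon/2$. Semicontinuity, applied to the neighborhood $a+\eta e-\inte C$ of $a$, gives $a\in F(y_n)-\eta e+C$ for large $n$. With \eqref{sub}, this is a contradiction.
\end{proof}

\begin{lemma}\label{implies}
If $F$ is strictly quasi $l$-$C$-convexlike and has $C$-sequentially compact values, then $F$ is strictly level $l$-$C$-convexlike.
\end{lemma}

\begin{proof}
Let $x_1\ne x_2$. Choose $x_3$ and $t$ such that $A:=tF(x_1)+(1-t)F(x_2)$ lies in $F(x_3)+\inte C$. By Lemma \ref{seq}(ii), $A\subseteq F(x_3)+\delta e+C$ for some $\delta>0$. Each $z\in D(x_1,x_2)$ satisfies $z=tz+(1-t)z\in A+C$, and \eqref{lev} follows.
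\end{proof}

\section{Retract property of $l$-minimal and $l$-weak minimal solution sets}

We first prove an extension theorem for mappings into a lattice of functions, and then apply it to a scalarization of $F$.

Let $Z$ be a nonempty set. Let $\ell^\infty(Z)$ be the space of bounded real functions on $Z$, with the supremum norm, the pointwise order and the lattice operations $\vee$ and $\wedge$. Real numbers are identified with constant functions. For a mapping $\Theta:K\to\ell^\infty(Z)$ and $v\in\ell^\infty(Z)$, put
\[
g(x,v)=\sup_{Z}\,(\Theta(x)-v),\qquad m(v)=\inf_{x\in K}g(x,v).
\]
Thus $g(x,v)\le r$ if and only if $\Theta(x)\le v+r$. The function $g(x,\cdot)$ is nonincreasing and $1$-Lipschitz, and $g(x,v+r)=g(x,v)-r$. The same holds for $m$, unless $m\equiv-\infty$. Define
\[
S=\{x\in K:m(\Theta(x))=0\},\qquad
\Delta(x_1,x_2)=-m\big(\Theta(x_1)\vee\Theta(x_2)\big).
\]
A point $x$ lies outside $S$ exactly when $\Theta(y)+\delta\le\Theta(x)$ for some $y\in K$ and $\delta>0$. If $m$ is finite, then
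\begin{equation}\label{gap}
\Delta(x_1,x_2)\le\max\{g(x_1,v),g(x_2,v)\}-m(v).
\end{equation}
Indeed, if $r$ denotes the maximum, then $\Theta(x_1)\vee\Theta(x_2)\le v+r$, so $-\Delta(x_1,x_2)\ge m(v+r)=m(v)-r$.

We call $\Theta$ \emph{lower semicontinuous} if, for each $x\in K$ and $\varepsilon>0$, we have $\Theta(y)\ge\Theta(x)-\varepsilon$ for all $y$ near $x$. In this case every function $g(\cdot,v)$ is lower semicontinuous. We call $\Theta$ \emph{coercive} if each set $\{x:\Theta(x)\le r\}$, $r\in\R$, lies in a compact subset of $K$.

In the next three statements we assume that $\Theta$ is lower semicontinuous and that one of the following conditions holds.
\begin{itemize}
\item[(H1)] $K$ is locally compact, $\Theta$ is coercive, and $\Delta(x_1,x_2)>0$ for $x_1\ne x_2$.
\item[(H2)] $K$ is complete, $m(0)>-\infty$, and for each $\varepsilon>0$,
\[\inf\{\Delta(x_1,x_2):d(x_1,x_2)\ge\varepsilon\}>0.\]
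\item[(H3)] $\Theta$ is norm continuous and coercive. There is a set $V$ with $\Theta(K)\subseteq V\subseteq\ell^\infty(Z)$, stable under $\wedge$ and under addition of constants, such that $g(\cdot,v)$ has at most one minimizer for each $v\in V$.
\end{itemize}
Under (H1) or (H2) we put $V=\ell^\infty(Z)$.

\begin{lemma}\label{sel}
For each $v\in V$, the function $g(\cdot,v)$ has a unique minimizer $R(v)$, and every minimizing sequence converges to it. The mapping $R$ is continuous from $V$ into $S$, and $S$ is nonempty and closed. Moreover,
\begin{equation}\label{strict}
x\in S,\quad y\in K,\quad\Theta(y)\le\Theta(x)\quad\Longrightarrow\quad y=x=R(\Theta(x)).
\end{equation}
\end{lemma}

\begin{proof}
Assume (H1) or (H3). The set $\{x:g(x,v)\le r\}$ is closed and lies in $\{x:\Theta(x)\le\|v\|+r\}$, so it is compact. Hence a minimizer exists and $m$ is finite. The minimizer is unique, by \eqref{gap} under (H1) and by assumption under (H3). A minimizing sequence stays in a compact set and all its cluster points are minimizers, so it converges to $R(v)$.

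Assume (H2). Then $m$ is finite, and \eqref{gap} shows that every minimizing sequence is Cauchy. Its limit is a minimizer by lower semicontinuity, and uniqueness follows from \eqref{gap}.

In all cases, if $v_n\to v$ in $V$, then $g(R(v_n),v)\le m(v)+2\|v_n-v\|$, so $R(v_n)\to R(v)$. An inequality $\Theta(y)+\delta\le\Theta(R(v))$ with $\delta>0$ would give $g(y,v)<m(v)$. Hence $R(v)\in S$. If $\Theta(y)+\delta\le\Theta(x)$, then $\Theta(y)+\delta/2\le\Theta(x')$ for all $x'$ near $x$, so $K\setminus S$ is open. Finally, under the hypotheses of \eqref{strict}, both $x$ and $y$ minimize $g(\cdot,\Theta(x))$.
\end{proof}

The next lemma takes the place of continuity of $\Theta$.

\begin{lemma}\label{stab}
Let $x,x_n,y_n\in S$. Suppose that $x_n\to x$ and $\Theta(y_n)\le\Theta(x_n)+\eta_n$, where $0\le\eta_n\to0$. Then $y_n\to x$.
\end{lemma}

\begin{proof}
Under (H3) we have
\[g(y_n,\Theta(x))\le\eta_n+\|\Theta(x_n)-\Theta(x)\|\to0=m(\Theta(x)),\]
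so Lemma \ref{sel} gives $y_n\to R(\Theta(x))=x$.

For the other two cases, lower semicontinuity allows us to enlarge $\eta_n$, keeping $\eta_n\to0$, so that also $\Theta(x)\le\Theta(x_n)+\eta_n$. Put $w_n=\Theta(x_n)+\eta_n$. Since $x_n\in S$,
\begin{equation}\label{wn}
\Theta(x)\vee\Theta(y_n)\le w_n,\qquad m(w_n)=-\eta_n.
\end{equation}
Thus $\Delta(x,y_n)\le\eta_n$, which proves the assertion under (H2).

Assume (H1), and suppose that $y_n\not\to x$. After passing to a subsequence, $d(y_n,x)\ge\varepsilon$ for all $n$, where $\varepsilon>0$ is so small that the closed ball of radius $\varepsilon$ about $x$ is compact. Consider the polygonal path in $\ell^\infty(Z)$ from $\Theta(x)$ to $w_n$ and then to $\Theta(y_n)$. Each $v$ on this path satisfies $v\le w_n$. It also satisfies $v\ge\Theta(x)$ or $v\ge\Theta(y_n)$, so $m(v)\le0$. Therefore
\[\Theta(R(v))\le v+m(v)\le w_n.\]
By Lemma \ref{sel}, $R$ carries this path to a path from $x$ to $y_n$. Hence there is $q_n\in S$ with $d(q_n,x)=\varepsilon$ and $\Theta(q_n)\le w_n$.

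Along a subsequence, $q_n\to q$ with $d(q,x)=\varepsilon$. By lower semicontinuity, $\Theta(q)\le\Theta(q_n)+\eta_n'$ with $0\le\eta_n'\to0$. Thus $\Theta(x)\vee\Theta(q)\le w_n+\eta_n'$, and \eqref{wn} gives $\Delta(x,q)\le\eta_n+\eta_n'\to0$. Since $q\ne x$, this contradicts (H1).
\end{proof}

\begin{proposition}\label{ext}
The set $S$ is an absolute retract.
\end{proposition}

\begin{proof}
Let $(M,\rho)$ be a metric space, let $N\subseteq M$ be closed, and let $h:N\to S$ be continuous. Since $S\neq\emptyset$, we may assume that $\emptyset\ne N\ne M$.

\emph{Step 1: a partition of unity.} Following \cite{Dug}, take a locally finite continuous partition of unity $(\lambda_i)_{i\in I}$ on $M\setminus N$ such that each $\lambda_i$ vanishes outside an open ball with center $q_i\in M\setminus N$ and radius $\rho(q_i,N)/4$. Choose $a_i\in N$ with $\rho(q_i,a_i)\le\frac54\rho(q_i,N)$. If $\lambda_i(p)>0$, then $\rho(p,a_i)\le\frac32\rho(q_i,N)\le2\rho(p,N)$. Consequently,
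\begin{equation}\label{dug}
\lambda_i(p)>0\quad\Longrightarrow\quad\rho(a_i,a)\le3\rho(p,a)\quad\text{for all }a\in N.
\end{equation}

\emph{Step 2: the extension.} For $p\in M\setminus N$, put $\lambda(p)=\max_i\lambda_i(p)$, which is positive and continuous in $p$. Define
\[
v(p)=\bigwedge_{i:\ \lambda_i(p)>0}\Big(\Theta(h(a_i))+\ln\frac{\lambda(p)}{\lambda_i(p)}\Big).
\]
The minimum has finitely many terms, so $v(p)\in V$.

We claim that $v$ is norm continuous at each $p_0\in M\setminus N$. Only finitely many indices occur near $p_0$. The terms with $\lambda_i(p_0)>0$ are present and norm continuous near $p_0$. If $\lambda_i(p_0)=0$, then $\ln(\lambda(p)/\lambda_i(p))\to+\infty$ as $p\to p_0$ with $\lambda_i(p)>0$. The finitely many functions $\Theta(h(a_i))$ involved are bounded, so such terms do not affect the minimum near $p_0$. This proves the claim.

Define $H:M\to S$ by $H=h$ on $N$ and $H(p)=R(v(p))$ for $p\notin N$. By Lemma \ref{sel}, $H$ is continuous on the open set $M\setminus N$.

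\emph{Step 3: continuity at points of $N$.} Let $a\in N$ and $x=h(a)$. It suffices to show that $H(p_n)\to x$ whenever $p_n\in M\setminus N$ and $p_n\to a$. Choose $i_n$ with $\lambda_{i_n}(p_n)=\lambda(p_n)$, and put $x_n=h(a_{i_n})\in S$. By \eqref{dug}, $x_n\to x$.

By \eqref{dug}, the continuity of $h$ and the lower semicontinuity of $\Theta$, there are numbers $0\le\eta_n\to0$ such that $\Theta(h(a_i))\ge\Theta(x)-\eta_n$ for every $i$ with $\lambda_i(p_n)>0$. The logarithms in $v(p_n)$ are nonnegative, and the one with index $i_n$ is zero. Hence
\[
\Theta(x)-\eta_n\le v(p_n)\le\Theta(x_n).
\]
The left inequality gives $m(v(p_n))\le g(x,v(p_n))\le\eta_n$. The right one then gives
\[
\Theta(H(p_n))\le v(p_n)+m(v(p_n))\le\Theta(x_n)+\eta_n.
\]
Lemma \ref{stab}, applied with $y_n=H(p_n)$, yields $H(p_n)\to x$.
\end{proof}

We now return to (SOP). For a nonempty $C$-bounded set $A\subseteq Y$, consider the Gerstewitz function and its normalization
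\[
\psi_A(z)=\inf\{t\in\R:z+te\in A+C\}\quad(z\in Y),\qquad\theta_A=\psi_A-\psi_{\{0\}}.
\]
The function $\psi_{\{0\}}$ is finite, because $e\in\inte C$, $C$ is closed and $-e\notin C$.

\begin{lemma}\label{theta}
Let $A,B\subseteq Y$ be nonempty and $C$-bounded, and let $r\in\R$. Then $\theta_A\in\ell^\infty(Y)$, and the following hold.
\begin{itemize}
\item[(i)] $\theta_{A+re}=\theta_A+r$, $\ \theta_{A\cup B}=\theta_A\wedge\theta_B$, and $\theta_{(A+C)\cap(B+C)}=\theta_A\vee\theta_B$.
\item[(ii)] If $A\le^lB$, then $\theta_A\le\theta_B$.
\item[(iii)] If $\theta_A\le\theta_B$, then $B\subseteq A-\varepsilon e+C$ for every $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $s$ we have $se+C\subseteq A+C\subseteq-se+C$, so $|\theta_A|\le s$. The set $\{t:z+te\in A+C\}$ is a half-line, unbounded above, with endpoint $\psi_A(z)$. Translations, unions, intersections and inclusions of these half-lines give (i) and (ii). In (iii), each $b\in B$ satisfies $\psi_A(b)\le\psi_B(b)\le0$, so $b+\varepsilon e\in A+C$.
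\end{proof}

For $\Theta(x)=\theta_{F(x)}$, the lemma gives $g(x,\theta_B)=\inf\{r:B\subseteq F(x)-re+C\}$. This is the scalarizing function of \cite{HR}.

\begin{theorem}\label{main}
Let $F$ be $C$-u.s.c. on the metric space $K$, with nonempty $C$-bounded values. Assume that one of the following conditions holds.
\begin{itemize}
\item[(a)] $K$ is locally compact, and $F$ is $l$-coercive and strictly level $l$-$C$-convexlike.
\item[(b)] $K$ is complete, $F(K)$ is $C$-proper, and $F$ is uniformly level $l$-$C$-convexlike.
\item[(c)] $F$ is $C$-continuous, $l$-coercive and weakly level $l$-$C$-convexlike, with $C$-sequentially compact values.
\end{itemize}
Then $W_l(F,K)=E_l(F,K)$, and this set is nonempty, closed in $K$ and an absolute retract. In particular, it is contractible, locally contractible and a retract of $K$. Moreover, if $x\in W_l(F,K)$ and $F(y)\le^lF(x)$, then $y=x$.
\end{theorem}

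\begin{proof}
Let $Z=Y$ and $\Theta(x)=\theta_{F(x)}$. We use Lemma \ref{theta} throughout.

For $\varepsilon>0$, the open set $F(x)-\varepsilon e+\inte C$ contains $F(x)$. Hence $F(y)\subseteq F(x)-\varepsilon e+C$ for $y$ near $x$, and so $\Theta(y)\ge\Theta(x)-\varepsilon$. Thus $\Theta$ is lower semicontinuous. If $\Theta(x)\le r=\theta_{\{re\}}$, then $(r+1)e\in F(x)+C$. Thus $\Theta$ is coercive whenever $F$ is $l$-coercive. Finally, \eqref{lev} implies $\Theta(x_3)+\delta\le\Theta(x_1)\vee\Theta(x_2)$, and hence $\Delta(x_1,x_2)\ge\delta$. It follows that (a) implies (H1).

Under (b), choose $z\notin F(K)+C$. Then $\psi_{F(x)}(z)\ge0$ for every $x$, so $m(0)\ge-\psi_{\{0\}}(z)$. Hence (H2) holds.

Under (c), Lemma \ref{seq}(iii) gives $\Theta(y)\le\Theta(x)+\varepsilon$ for $y$ near $x$, so $\Theta$ is norm continuous. Let
\[V=\{\theta_B:B\text{ is nonempty and $C$-sequentially compact}\}.\]
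This set contains $\Theta(K)$ and is stable under $\wedge$ and under addition of constants. Suppose that two distinct points $x_1,x_2$ minimize $g(\cdot,\theta_B)$. After translating $B$ by a multiple of $e$, we may assume that $m(\theta_B)=0$. Then $\Theta(x_i)\le\theta_B$ for $i=1,2$. Since $F(x_i)+C$ is closed, we obtain $B\subseteq D(x_1,x_2)$. By Definition \ref{level}(iii) and Lemma \ref{seq}(ii), $B\subseteq F(x_3)+\delta e+C$ for some $x_3\in K$ and $\delta>0$. This gives $g(x_3,\theta_B)\le-\delta$, a contradiction. Hence (H3) holds.

In all three cases, Lemma \ref{sel} and Proposition \ref{ext} show that $S$ is a nonempty closed absolute retract. It remains to identify $S$.

Let $x\in S$. If $F(y)\le^lF(x)$, in particular if $F(y)\ll^lF(x)$, then $\Theta(y)\le\Theta(x)$, and $y=x$ by \eqref{strict}. Hence $x\in E_l(F,K)\cap W_l(F,K)$.

Let $x\notin S$, so that $\Theta(y)+\delta\le\Theta(x)$ for some $y\in K$ and $\delta>0$. Then $F(x)\subseteq F(y)+\frac\delta2e+C$, so both $F(y)\ll^lF(x)$ and $F(y)\le^lF(x)$ hold. Either reverse relation would give $\Theta(x)\le\Theta(y)$, which is impossible. Hence $x\notin E_l(F,K)\cup W_l(F,K)$.

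Thus $S=W_l(F,K)=E_l(F,K)$, and the last assertion has been proved along the way. The remaining assertions follow from Remark \ref{AR}.
\end{proof}

Combining Theorem \ref{main}(a) with Lemmas \ref{seq}(i) and \ref{implies}, we obtain the following result.

\begin{corollary}\label{cor}
Let $K$ be compact, and let $F$ be $C$-u.s.c. and strictly quasi $l$-$C$-convexlike, with nonempty $C$-compact (or only $C$-sequentially compact) values. Then $W_l(F,K)=E_l(F,K)$ is a compact absolute retract. In particular, it is contractible and locally contractible, and it has the fixed point property.
\end{corollary}

\begin{remark}
Corollary \ref{cor} already contains \cite[Theorem 3.1]{CH}, with starshapedness and $C$-lower semicontinuity deleted and with a stronger conclusion. Case (b) of Theorem \ref{main} involves no compactness at all. It applies, for instance, to finitely many lower semicontinuous strongly convex criteria on a closed convex subset of a Hilbert space, with $x_3=(x_1+x_2)/2$.
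\end{remark}

In the first example, three hypotheses of \cite[Theorem 3.1]{CH} fail at once.

\begin{example}
Let $Y=\R^2$, $C=\R^2_+$, $K=[0,1]\cup\{2\}$ and $F=\{f\}$, where
\[
f(0)=(0,1),\qquad f(t)=(1+t,1-t)\quad(0<t\le1),\qquad f(2)=(3,3).
\]
Both components are lower semicontinuous, and both are strictly monotone on $[0,1]$. Hence \eqref{lev} holds with $x_3=(x_1+x_2)/2$ for distinct $x_1,x_2\in[0,1]$, and it holds with $x_3=0$ when one of the points is $2$. Theorem \ref{main}(a) applies, and indeed $W_l(F,K)=[0,1]$.

Here $K$ is disconnected, $F$ is not $C$-l.s.c. at $0$, and $f([0,1])$ is disconnected. Also, $z_1+2z_2\ge2$ for $z\in f(K)$, with equality on the segment joining $f(0)$ and $f(1)$. So $F$ is not strictly quasi $l$-$C$-convexlike.
\end{example}

The second example shows that cases (a) and (c) cannot be merged. Even on a compact set, $C$-upper semicontinuity and weak level convexlikeness do not imply contractibility.

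\begin{example}
Let $Y$ be the space of symmetric $2\times2$ matrices, let $C$ be the positive semidefinite cone, and let $e$ be the identity matrix. Let $K$ be the circle $\R/\mathbb{Z}$, parametrized by $t\in[0,1)$, and let $F=\{f\}$, where
\[
f(t)=\begin{pmatrix}0&t\\ t&b(t)\end{pmatrix},\qquad b(t)=\frac{t}{1-t}.
\]
The mapping $f$ is continuous in the parameter $t\in[0,1)$. For each $\varepsilon>0$ we have $f(t)\in f(0)-\varepsilon e+C$ as soon as $b(t)\ge1/\varepsilon$. Hence $F$ is $C$-u.s.c. on the circle.

Let $t_1\ne t_2$ and $z=\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\gamma\end{smallmatrix}\right)\in D(t_1,t_2)$. Then $\alpha>0$, since $\alpha=0$ would force $t_1=\beta=t_2$. The function $q(t)=b(t)+(t-\beta)^2/\alpha-\gamma$ is strictly convex. The matrix $z-f(t)$ is positive semidefinite exactly when $q(t)\le0$, and positive definite exactly when $q(t)<0$. Therefore $D(t_1,t_2)\subseteq f((t_1+t_2)/2)+\inte C$, and $F$ is weakly level $l$-$C$-convexlike.

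However, $\det(f(s)-f(t))<0$ for $s\ne t$, so no two values are comparable. Thus $W_l(F,K)=E_l(F,K)=K$, which is not contractible.
\end{example}

\section{Retract property of $u$-minimal and $u$-weak minimal solution sets}

For the upper relation we apply Proposition \ref{ext} to two other scalarizations. Let $B_e^*$ be the set of all $\xi\in Y^*$ with $\xi\ge0$ on $C$ and $\xi(e)=1$. It is nonempty by the Hahn--Banach theorem. For a nonempty $-C$-bounded set $A$, put
\[
\sigma_A(\xi)=\sup_{a\in A}\xi(a)\quad(\xi\in B_e^*),\qquad\chi_A=-\theta_{-A}.
\]

\begin{lemma}\label{tau}
Let $A,B$ be nonempty and $-C$-bounded, and let $\tau$ stand for $\sigma$ or $\chi$. Then $\tau_A$ is bounded, and the following hold.
\begin{itemize}
\item[(i)] $\tau_{\{0\}}=0$, $\ \tau_{A+re}=\tau_A+r$, $\ \sigma_{\co(A\cup B)}=\sigma_A\vee\sigma_B$, and $\chi_{A\cup B}=\chi_A\vee\chi_B$.
\item[(ii)] If $A\le^uB$, then $\tau_A\le\tau_B$.
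\item[(iii)] If $\tau_A\le\tau_B$, then $A\subseteq B+\varepsilon e-C$ for every $\varepsilon>0$, provided that $B$ is $-C$-convex in the case $\tau=\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $A\le^uB$ is equivalent to $-B\le^l-A$, the assertions for $\chi$ follow from Lemma \ref{theta}. For large $s$ we have $A\subseteq se-C$ and $-se\in A-C$, so $|\sigma_A|\le s$. Assertions (i) and (ii) for $\sigma$ are immediate.

To prove (iii) for $\sigma$, suppose that some $a\in A$ lies outside $B+\varepsilon e-C$. This set is convex and has interior points. Hence there is a nonzero $\xi\in Y^*$ with $\xi(a)\ge\sup\xi(B+\varepsilon e-C)$. Then $\xi\ge0$ on $C$ and $\xi(e)>0$, so we may assume that $\xi\in B_e^*$. This gives $\sigma_A(\xi)\ge\sigma_B(\xi)+\varepsilon$, a contradiction.
\end{proof}

\begin{theorem}\label{uthm}
Let $K$ be locally compact, and let $F$ be $u$-coercive and $-C$-l.s.c., with nonempty $-C$-sequentially compact values. Assume that one of the following conditions holds.
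\begin{itemize}
\item[(a)] The values of $F$ are $-C$-convex, and for all $x_1\ne x_2$ there is $x_3\in K$ with $F(x_3)\ll^u\co(F(x_1)\cup F(x_2))$.
\item[(b)] For all $x_1\ne x_2$ there is $x_3\in K$ with $F(x_3)\ll^uF(x_1)\cup F(x_2)$.
\end{itemize}
Then $W_u(F,K)=E_u(F,K)$, and this set is nonempty, closed in $K$ and an absolute retract.
\end{theorem}

\begin{proof}
Put $\Theta(x)=\sigma_{F(x)}$ in case (a) and $\Theta(x)=\chi_{F(x)}$ in case (b). We use Lemma \ref{tau}, and Lemma \ref{seq} for the cone $-C$.

For $\varepsilon>0$ and $y$ near $x$ we have $F(x)\subseteq F(y)+\varepsilon e-C$, so $\Theta$ is lower semicontinuous. If $\Theta(x)\le r$, then $F(x)\subseteq(r+1)e-C$, so $\Theta$ is coercive. Given $x_1\ne x_2$, let $B$ be the set on the right of $\ll^u$ in (a) or (b). Then $F(x_3)+\delta e\subseteq B-C$ for some $\delta>0$, and so $\Theta(x_3)+\delta\le\Theta(x_1)\vee\Theta(x_2)$. Thus (H1) holds, and $S$ is a nonempty closed absolute retract.

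If $x\in S$ and $F(y)\le^uF(x)$, then $y=x$ by \eqref{strict}. So $x$ belongs to both solution sets. If $x\notin S$, choose $y$ and $\delta>0$ with $\Theta(y)+\delta\le\Theta(x)$. Then $F(y)\subseteq F(x)-\frac\delta2e-C$, while $F(x)\le^uF(y)$ is impossible. So $x$ belongs to neither solution set.
\end{proof}

\begin{remark}
Since $tF(x_1)+(1-t)F(x_2)\subseteq\co(F(x_1)\cup F(x_2))$, every strictly quasi $u$-$C$-convexlike mapping with $-C$-convex values satisfies (a). Thus Theorem \ref{uthm} contains \cite[Theorem 4.1]{CH}, without starshapedness and without $-C$-upper semicontinuity.

The convexity of the values cannot be omitted from (a). Let $C=\R^2_+$, $K=\{1,2\}$ and
\[F(1)=\{(0,10),(10,0)\},\qquad F(2)=\{(-1,9),(9,-1),(3,3)\}.\]
Then $F(2)\ll^u\frac12F(1)+\frac12F(2)$. The two values are not comparable under $\le^u$, so $W_u(F,K)=K$ is disconnected.
\end{remark}

\section{Retract property of $p$-minimal and $p$-weak minimal solution sets}

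The result for the relation $\le^p$ reduces to that of Section 4.

\begin{theorem}\label{pthm}
Let $K$ be locally compact, and let $F$ be $u$-coercive and $-C$-l.s.c., with nonempty, $-C$-convex and $-C$-sequentially compact values. Assume that for all $x_1\ne x_2$ there is $x_3\in K$ with $F(x_3)\ll^p\co(F(x_1)\cup F(x_2))$. Then
\[W_p(F,K)=E_p(F,K)=W_u(F,K),\]
and this set is nonempty, closed in $K$ and an absolute retract.
\end{theorem}

\begin{proof}
The relation $\ll^p$ implies $\ll^u$, and $\le^p$ implies $\le^u$. Hence Theorem \ref{uthm}(a) applies. Let $\Theta$ and $S=W_u(F,K)$ be as in its proof. If $x\in S$, then each of $F(y)\le^pF(x)$ and $F(y)\ll^pF(x)$ forces $y=x$. So $x\in W_p(F,K)\cap E_p(F,K)$.

Let $x\notin S$. There is $y\ne x$ with $F(y)\subseteq F(x)-C$. Since $F(x)-C$ is convex, it contains $\co(F(x)\cup F(y))$. The hypothesis, applied to $x$ and $y$, therefore gives $x_3\in K$, $b\in F(x)$ and $\delta>0$ with $F(x_3)\subseteq b-\delta e-C$. Hence $F(x_3)\ll^pF(x)$, $F(x_3)\le^pF(x)$ and $\Theta(x_3)+\delta\le\Theta(x)$. The last inequality excludes $F(x)\le^uF(x_3)$, and with it both reverse $p$-relations. Thus $x\notin W_p(F,K)\cup E_p(F,K)$.
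\end{proof}

\begin{remark}
In \cite[Theorem 5.2]{CH}, contractibility is proved for compact $K$ under the assumption that, for $x_1\ne x_2$ and \emph{every} $t\in(0,1)$, some $x_3$ satisfies $F(x_3)\ll^ptF(x_1)+(1-t)F(x_2)$. By Theorem \ref{pthm}, one value $t\in[0,1]$ for each pair is enough, and the solution set is even an absolute retract.
\end{remark}

\section{Consequences for vector optimization problems}

Let $f:K\to Y$ and $F=\{f\}$. Then $E_l(F,K)$ and $W_l(F,K)$ are the usual sets $E(f,K)$ and $W(f,K)$ of efficient and weakly efficient solutions. For $C=\R^k_+$, we have $D(x_1,x_2)=(f(x_1)\vee f(x_2))+C$. Cases (a) and (c) of Theorem \ref{main} therefore give the following result.

\begin{theorem}\label{vec}
Let $K$ be a compact metric space. In each of the following cases, $W(f,K)=E(f,K)$ is a nonempty compact absolute retract.
\begin{itemize}
\item[(a)] $Y=\R^k$, $C=\R^k_+$, the components $f_1,\dots,f_k$ are lower semicontinuous, and for all $x_1\ne x_2$ there is $x_3\in K$ with
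\begin{equation}\label{max}
f_i(x_3)<\max\{f_i(x_1),f_i(x_2)\},\qquad i=1,\dots,k.
\end{equation}
\item[(b)] $f$ is continuous, and for all $x_1\ne x_2$ there is $x_3\in K$ with
\[(f(x_1)+C)\cap(f(x_2)+C)\subseteq f(x_3)+\inte C.\]
\end{itemize}
\end{theorem}

\begin{remark}\label{hidden}
Let $K$ be compact, and let $F=\{f\}$ be $C$-u.s.c. and strictly quasi $l$-$C$-convexlike, as is the case in \cite[Theorem 6.1]{CH}. Then $A=f(K)+C$ is convex.

To see this, note first that $A$ is closed. Indeed, if $z_n\in f(x_n)+C$, $z_n\to z$ and $x_n\to x$, then $z\in f(x)-\varepsilon e+C$ for all $\varepsilon>0$, so $z\in f(x)+C$. If $A$ were not convex, there would thus be distinct $z_1,z_2\in A$ such that the open segment between them misses $A$. Write $z_i\in f(x_i)+C$. Then $x_1\ne x_2$, because $f(x_1)+C$ is convex. By hypothesis, some point of the closed segment lies in $f(x_3)+\inte C\subseteq\inte A$ for some $x_3$. The open segment then meets $A$, a contradiction.

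Consequently \cite[Theorem 6.1]{CH} does not apply to $f(t)=(t,1-t^2)$ on $[0,1]$, although both components are strictly quasiconvex. Theorem \ref{vec}(b) does apply. More generally, taking $x_3$ to be the midpoint, it covers every continuous mapping on a compact convex set that is strictly $C$-quasiconvex in the level-set sense of \cite{Luc}.
\end{remark}

Call $x\in K$ \emph{strictly efficient} if $f(y)\in f(x)-C$ holds only for $y=x$. For two continuous criteria, our convexlikeness assumption is also necessary for the conclusions of Theorem \ref{main}.

\begin{theorem}
Let $K$ be a compact metric space, let $C=\R^2_+$, and let $f:K\to\R^2$ be continuous. The following statements are equivalent.
\begin{itemize}
\item[(i)] For all $x_1\ne x_2$ there is $x_3\in K$ satisfying \eqref{max}.
\item[(ii)] $W(f,K)$ is an absolute retract and consists of strictly efficient points.
\item[(iii)] $W(f,K)$ is connected and consists of strictly efficient points.
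\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main}(a) gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Assume (iii), and let $x_1\ne x_2$. If one of these points is not weakly efficient, then any point that strictly dominates it can serve as $x_3$.

Suppose that both points lie in $W(f,K)$. Distinct points of this set have incomparable images, so we may assume that $f_1(x_1)<f_1(x_2)$. By connectedness, there is $x_3\in W(f,K)$ with $f_1(x_1)<f_1(x_3)<f_1(x_2)$. Since $f(x_3)$ and $f(x_1)$ are incomparable, $f_2(x_3)<f_2(x_1)$. Hence \eqref{max} holds.
\end{proof}

\end{document}
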